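# Which Items Can the Crowd Get Wrong? An Elementary Analysis of Spectral Rating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh, Kale and McAfee proposed to detect abusive content by taking the signs of the top eigenvector of a matrix built from user ratings, and orienting the result with one rater who is known to beat random guessing. Their main theorem bounds the fraction of items that this algorithm gets wrong, by means of a matrix Chernoff inequality and eigenvalue perturbation.

We give a short proof of this theorem whose only concentration tool is Hoeffding's inequality for sums of independent signs. The proof locates the possible mistakes in a small set of items that does not depend on the trusted rater. It gives explicit constants and a stronger error bound, and needs one hypothesis fewer. It also covers a trusted rater with an arbitrarily small advantage, a case which the original statement includes but the original argument does not reach.

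## 1 Introduction

A website that asks its readers to flag abuse must judge the content without knowing which readers to believe. Ghosh, Kale and McAfee [6] showed that a single eigenvector computation can do this. Suppose that $n$ agents of average competence $\bar\kappa$ rate $T$ items, and that one known agent is right with probability $1/2+\gamma$ (definitions are in §2). Their main result, Theorem 3.1 in the corrected version of [6], assumes that

$$T>\frac{2}{\gamma^2}\log(4/\eta),\qquad \frac{n}{\log n}>\frac{128}{c\bar\kappa^2}, \tag{1}$$

and that $\bar\kappa n\ge c^{-1}\log(4/\eta)\log n$, where $c>0$ is an absolute constant. It concludes that, with probability at least $1-\eta$, the fraction of mislabeled items is at most

$$6\sqrt{\frac{\log(n)\log(4/\eta)}{c\bar\kappa n}}+\frac{2}{\bar\kappa T}. \tag{2}$$

The proof in [6] first bounds the spectral norm of the noise, by adapting an inequality of Rudelson and Vershynin [10]. It then passes to the eigenvalues, to the angle between two eigenvectors, and to the number of mistakes. Does the theorem need a random matrix inequality at all?

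**Our Contributions.** We show that it does not. The second condition in (1), which [6] uses only to orient the eigenvector, already makes almost every *entry* of the matrix close to its mean. We read the sign of each coordinate directly from the eigenvalue equation: by Cauchy–Schwarz, an item can be mislabeled only if its own row is very noisy. One scalar average shows that such rows are rare. Apart from Hoeffding's inequality, we use only the inequalities of Cauchy–Schwarz, Jensen and Markov.

We obtain (2) from (1) alone, for every $c\le1$. This includes every value that the constant in [6] can have (Appendix A). The same argument gives the stronger bound

$$\max\left\{e^{-\bar\kappa^2n/40},\ \frac{60\log(4/\eta)}{\bar\kappa^2nT}\right\}. \tag{3}$$

We also close a gap in the orientation step. The proof of Lemma 3.3 in [6] needs its error bound $\epsilon$ to be at most $\gamma/2$. However, that $\epsilon$ is at least $6/\sqrt n$ for every $T$, while the hypotheses allow $\gamma\to0$ as $T\to\infty$ with $n$ fixed. When $\gamma\ge 2/n^3$, which includes the whole range reached by the original argument, our orientation step is a single application of Hoeffding's inequality. Lemma 3.3 and the second case of Lemma 3.4 below are needed only for smaller $\gamma$.

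**Organization.** We recall the model in §2 and the algorithm in §3. The complete proof is in §3.1, and §4 discusses its scope.

**Related Work.** The model is the one-coin case of that of Dawid and Skene [4]. Related spectral methods were analyzed by Karger, Oh and Shah [9] and by Dalvi et al. [3]. The shortest alternative we know to the argument of [6] is the standard combination of a spectral norm bound, from a net or from [12], with the Davis–Kahan theorem; see [14] for a recent use on signed graphs. That route still rests on a random matrix estimate. It also counts the mistakes without locating them, and so leaves the same gap for small $\gamma$.

Exponentially small error rates for spectral methods are not new. Abbe, Fan and Wang [1] and Zhang and Zhou [13] prove them for sub-Gaussian mixtures, with sharper exponents than (3), by much longer arguments that measure error up to a relabeling of the classes. Studying one row of the eigenvalue equation, and leaving out one column to gain independence, are ideas from this literature.

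Our other ingredients also have precedents. Tarazaga, Raydan and Hurman [11] and Fasino and Tudisco [5] control the signs of a top eigenvector through closeness to the all-ones matrix in Frobenius norm, and the first half of Lemma 3.1 is a variant of their results. The averaging over matchings in Lemma 3.2 is Hoeffding's device for U-statistics [8]. Lemma 3.3 is Chow's argument [2], and the rank-one update identity in Lemma 3.4 is classical [7]. What we add is the combination of these ideas through a single truncated average, and its use to orient the eigenvector.

## 2 Model

There are $T$ items with unknown qualities $q_t\in\{-1,1\}$, and $n\ge2$ agents. Agent $i$ gives item $t$ the rating $u_{ti}=q_t$ with probability $\psi_i$, and $u_{ti}=-q_t$ otherwise. All ratings are independent. The $\psi_i$ are unknown, except that $\gamma=\psi_1-1/2$ is known to be positive.

**Definition 2.1** (Competence [6])**.** *Agent $i$ has competence $\kappa_i=(2\psi_i-1)^2$. The total competence is $\kappa=\sum_i\kappa_i$, and the average competence is $\bar\kappa=\kappa/n$.*

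**Notation.** The $T\times n$ matrix $U=[u_{ti}]$ has columns $u_1,\dots,u_n$. We write $\mathbf 1$ for the all-ones vector and put $J=\mathbf 1\mathbf 1^\top$. For a matrix $\Delta$, we write $\Delta_t$ for its $t$th row and $\|\Delta\|_F^2=\sum_t\|\Delta_t\|^2$. Vector norms are Euclidean and logarithms are natural. A top eigenvector is a unit eigenvector for the largest eigenvalue.

## 3 Estimating q

The algorithm of [6] is the following. Our analysis allows the sign of a zero coordinate to be chosen arbitrarily in $\{-1,0,1\}$.

**Algorithm Spectral-Rating.**

1. Find a top eigenvector $v$ of $UU^\top$, and let $s$ be the vector of its signs.
2. Return $q'=s$ if $u_1\cdot s\ge0$, and $q'=-s$ otherwise.

Multiplying row $t$ of $U$ by $q_t$ multiplies $v_t$ and $s_t$ by $q_t$ and preserves $u_1\cdot s$. We may therefore assume that $q=\mathbf 1$. Every off-diagonal entry of $UU^\top$ then has mean $\kappa$, and we must show that $q'_t=1$ for most $t$.

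### 3.1 Analysis

The proof of Theorem 3.1 has three steps. First, a top eigenvector of a matrix near $J$ is positive at every row that is not too noisy. Second, few rows are too noisy. Third, agent 1 selects the right orientation.

Fix $\eta\in(0,1)$ and $c\in(0,1]$, assume (1), and put

$$L=\log(4/\eta),\qquad K=\kappa^2/n=\bar\kappa^2n,\qquad \rho=e^{-K/40}.$$

Since $n\ge K>128\log n$, $n\ge2$ and $\gamma\le1/2$, we have

$$n\ge K>800,\qquad \rho<n^{-3},\qquad T>8L>8.$$

We use Hoeffding's inequality [8] in the following form. If $X$ has independent $\pm1$ coordinates, $x\neq0$ is a fixed vector and $a\ge0$, then

$$\Pr[\,x\cdot(X-\mathbb E X)\ge a\,]\le \exp\left(-\frac{a^2}{2\|x\|^2}\right).$$

We begin with the deterministic step.

**Lemma 3.1.** *Let $\Delta$ be a symmetric $T\times T$ matrix with $\|\Delta\|_F<T/4$, and let $x$ be a top eigenvector of $J+\Delta$ with $\mathbf 1\cdot x\ge0$. Then $\mathbf 1\cdot x>\sqrt{T/2}$, and $x_t>0$ whenever $\|\Delta_t\|^2\le T/2$.*

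*Proof.* By Cauchy–Schwarz, $|y^\top\Delta y|<T/4$ for every unit vector $y$. Evaluating the quadratic form of $J+\Delta$ at $\mathbf 1/\sqrt T$ and at $x$, we see that the top eigenvalue $\lambda$ satisfies

$$3T/4<\lambda<(\mathbf 1\cdot x)^2+T/4.$$

This gives the first claim. The second follows from $\lambda x_t=\mathbf 1\cdot x+\Delta_t\cdot x>\sqrt{T/2}-\|\Delta_t\|$. □

Next we measure the noise, leaving out agent 1. Let $A=\sum_{i\ge2}u_iu_i^\top$, so that $UU^\top=A+u_1u_1^\top$. For items $r\ne t$, put

$$\xi_{rt}=A_{rt}-\mathbb EA_{rt},\qquad h_{rt}=\max\left\{0,\ \frac{\xi_{rt}^2}{\kappa^2}-\frac1{20}\right\}.$$

Let $H$ be the average of $h_{rt}$ over all pairs $r\neq t$.

**Lemma 3.2.** *With probability at least $1-\eta/4$,*

$$H\le\frac{8\rho+12L/T}{K}. \tag{4}$$

*Proof.* The entry $A_{rt}$ is a sum of $n-1$ independent signs, so Hoeffding's inequality gives $\Pr[h_{rt}>y]\le2\rho e^{-Ky/2}$ for $y\ge0$. Hence

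$$\mathbb E\,e^{Kh_{rt}/4}\le1+\int_0^\infty\frac K4e^{Ky/4}\cdot2\rho e^{-Ky/2}\,dy=1+2\rho.$$

Let $m=\lfloor T/2\rfloor\ge T/3$. By symmetry, $mH$ is the average of $\sum_{\{r,t\}\in P}h_{rt}$ over all sets $P$ of $m$ disjoint pairs of items. For each $P$, the $m$ terms depend on disjoint sets of rows of $U$, so they are independent. Jensen's inequality therefore gives

$$\mathbb E\,e^{KmH/4}\le(1+2\rho)^m\le e^{2\rho m}.$$

By Markov's inequality, $KmH/4\le2\rho m+L$ except with probability at most $e^{-L}=\eta/4$. This implies (4). □

From now on, fix $u_2,\dots,u_n$ satisfying (4), so that only $u_1$ is random. Define the set of *noisy* items

$$B=\Big\{t:\ \sum_{r\ne t}h_{rt}\ge0.4\,T\Big\}.$$

This set does not depend on $u_1$. Since $0.4\,T|B|\le T^2H$, we have

$$|B|\le\frac{20\rho T+30L}{K}\le\max\left\{\rho T,\ \frac{60L}{K}\right\}. \tag{5}$$

Let $G$ be either $A$ or $UU^\top$. Its diagonal is constant, so it has the same top eigenvectors as $J+\Delta$, where $\Delta_{tt}=0$ and $\Delta_{rt}=(G_{rt}-\kappa)/\kappa$ for $r\ne t$. Because $\mathbb EA_{rt}=\kappa-\kappa_1$, in both cases $|G_{rt}-\kappa|\le|\xi_{rt}|+2$. Using $|\xi_{rt}|\le2(n-1)$ and $8/K<0.01$, we get

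$$\Delta_{rt}^2\le\frac{\xi_{rt}^2+8n}{\kappa^2}\le h_{rt}+0.06.$$

By (4), $H<2/800$, so $\|\Delta\|_F^2\le(H+0.06)T^2<T^2/16$. Also $\|\Delta_t\|^2\le0.46\,T$ for $t\notin B$.

Let $v$ and $z$ be top eigenvectors of $UU^\top$ and $A$ respectively, oriented to have nonnegative inner product with $\mathbf 1$, with $z$ chosen as a function of $A$ alone. Lemma 3.1 shows that, for every $u_1$,

$$\mathbf 1\cdot v>\sqrt{T/2},\qquad \mathbf 1\cdot z>\sqrt{T/2},\qquad v_t>0\ \text{ for all }t\notin B. \tag{6}$$

Thus the sign vector $s$ of $v$ is correct outside $B$. It remains to show that the algorithm returns $s$ and not $-s$. For very small $\gamma$ we will need the following count.

**Lemma 3.3** ([2])**.** *There are at most $2^{n^2}$ sets of the form $S_w=\{x\in\{-1,1\}^{n-1}:w\cdot x<0\}$ with $w\in\mathbb R^{n-1}$.*

*Proof.* The sum of the elements of $S_w$ has $n-1$ integer coordinates in $[-2^{n-2},2^{n-2}]$, so it suffices to show that this sum determines the set. If $S=S_w$ and $S'=S_{w'}$ have the same sum, then

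$$\sum_{x\in S\setminus S'}w\cdot x=\sum_{x\in S'\setminus S}w\cdot x.$$

The terms on the left are negative and those on the right are nonnegative, so $S\subseteq S'$. By symmetry, $S=S'$. □

**Lemma 3.4.** *With probability at least $1-3\eta/4$ over $u_1$, we have $u_1\cdot s>0$.*

*Proof.* The coordinates of $u_1$ are independent with mean $2\gamma$. By Hoeffding's inequality, except with probability at most $e^{-\gamma^2T/2}<\eta/4$,

$$u_1\cdot\mathbf 1>\gamma T. \tag{7}$$

**Case 1: $|B|\le\gamma T/2$.** By (6) and (7), $u_1\cdot s\ge u_1\cdot\mathbf 1-2|B|>0$.

**Case 2: $|B|>\gamma T/2$.** Since $60L/K<L<\gamma T/2$, the bound (5) forces $|B|\le\rho T<T/n^3$. In particular, this case arises only when $\gamma<2/n^3$.

By Lemma 3.3, as $w_2,\dots,w_n$ range over the reals, there are at most $2^{n^2}$ sets

$$M_w=\Big\{t\in B:\ \sum_{i\ge2}w_iu_{ti}<0\Big\}.$$

For each of them, $\sum_{t\in M_w}u_{t1}$ has at most $T/n^3$ terms and mean at most $\gamma T/4$. By Hoeffding's inequality, it exceeds $\gamma T/2$ with probability at most $e^{-\gamma^2Tn^3/32}\le e^{-Ln^3/16}\le2^{-n^2}\eta/4$. Also, $u_1\cdot z$ has mean greater than $\gamma\sqrt{2T}$ by (6), so $\Pr[u_1\cdot z\le0]\le e^{-\gamma^2T}<\eta/4$. Hence, with probability at least $1-3\eta/4$, we have (7) together with

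$$u_1\cdot z>0,\qquad \sum_{t\in M_w}u_{t1}\le\gamma T/2\quad\text{for all }w. \tag{8}$$

Assume this, and take $w_i=u_i\cdot v$ for $i=1,\dots,n$. Let $\lambda$ and $\mu$ be the top eigenvalues of $UU^\top$ and $A$. Then $\lambda\ge z^\top UU^\top z=\mu+(u_1\cdot z)^2>\mu$. Also $z\cdot v>0$, since by (6) both vectors make an angle of less than $45^\circ$ with $\mathbf 1$. Computing $z^\top UU^\top v$ in two ways gives

$$(\lambda-\mu)(z\cdot v)=(u_1\cdot z)\,w_1,$$

so $w_1>0$.

Let $s'$ equal $-1$ on $M_w$ and $+1$ elsewhere. Whenever $s'_t=u_{t1}$, we also have $s_t=u_{t1}$. For $t\notin B$ this holds because $s_t=s'_t=1$. For $t\in B$ it follows from

$$\lambda v_t=w_1u_{t1}+\sum_{i\ge2}w_iu_{ti},$$

where the first term has the sign of $u_{t1}$, and the sum has that sign or is zero. Therefore, by (7) and (8),

$$u_1\cdot s\ \ge\ u_1\cdot s'\ =\ u_1\cdot\mathbf 1-2\sum_{t\in M_w}u_{t1}\ >\ 0.\qquad\square$$

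We can now state the result, which contains Theorem 3.1 of [6].

**Theorem 3.1.** *Let $\eta\in(0,1)$ and $c\in(0,1]$. Suppose that $T>\frac2{\gamma^2}\log(4/\eta)$ and $\frac n{\log n}>\frac{128}{c\bar\kappa^2}$. Then, with probability at least $1-\eta$, the fraction of items mislabeled by Spectral-Rating is at most (3), and*

$$\frac1T\,|\{t:\ q'_t\ne q_t\}|\le6\sqrt{\frac{\log(n)\log(4/\eta)}{c\bar\kappa n}}+\frac2{\bar\kappa T}.$$

*Proof.* By Lemmas 3.2 and 3.4, with probability at least $1-\eta$ we have both (4) and $u_1\cdot s>0$. The algorithm then returns $s$, whether it computed $v$ or $-v$. By (6), all its mistakes lie in $B$, so (5) gives (3).

We compare this with (2), whose first term is at least $6\sqrt{L/\kappa}$. If $\kappa<30L$, that term exceeds $1$ and there is nothing to prove. Otherwise,

$$\frac{60L}{KT}=\frac{60L}{\kappa\bar\kappa T}\le\frac2{\bar\kappa T}\qquad\text{and}\qquad\rho<n^{-3}<6\sqrt{L/\kappa},$$

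so (3) is at most (2). □

## 4 Discussion

Under the hypotheses of [6], the mistakes of Spectral-Rating are confined, with high probability, to a few noisy rows, and scalar estimates suffice to count those rows. One consequence of (3) is exact recovery. If, in addition to (1), we have $T<e^{\bar\kappa^2n/40}$ and $\log(4/\eta)<\bar\kappa^2n/60$, then every item is labeled correctly with probability at least $1-\eta$.

The argument depends on $\bar\kappa^2n$ being large, as the theorem assumes. When it is small, individual entries of $UU^\top$ are dominated by noise, and spectral norm methods remain the natural tool. We have not treated the extensions in [6] to incomplete ratings and to manipulation. It would be interesting to know how sparse the ratings can become before a row-by-row argument stops working.

## A The Constant c

This appendix is not used in the proof. It checks that the restriction $c\le1$ loses nothing.

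In [6], $c$ is the constant in the following assertion (Lemma 3.1 there). For independent random vectors $y_1,\dots,y_n$ with $\|y_i\|\le M$ and $\|\mathbb E\sum_iy_iy_i^\top\|_2\le\lambda$, and for $0<\delta<\lambda$,

$$\Pr\Big[\Big\|\sum_iy_iy_i^\top-\mathbb E\sum_iy_iy_i^\top\Big\|_2>\delta\Big]\le2\exp\left(-\frac{c\delta^2}{\lambda M^2\log n}\right),$$

where $\|\cdot\|_2$ is the spectral norm. Take dimension one and $n=2$, with $y_1$ uniform on $\{0,1\}$, $y_2=0$, $M=1$ and $\lambda=1/2$. The deviation is always $1/2$, so the left side equals $1$. Letting $\delta\to1/2$ gives $c\le2(\log2)^2<1$.
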